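\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uV}{\underline{V}}
\newcommand{\uU}{\underline{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}

\title{\textbf{Robust Contracts with Exploration and Hidden Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal hires a sequence of short-lived agents, knows only some of their actions, and chooses a deterministic policy to maximize her worst-case payoff. Everyone is risk neutral and the agents have limited liability. \citet{Liu} shows that linear contracts are optimal over a finite horizon if she observes both the output distribution and the effort cost of each chosen action, and if the action sets are unrelated, expanding, or identical. We show that she need not observe costs. As long as she observes output distributions, linear contracts are optimal on the path when costs are hidden, and also when linear statistics of costs are reported with delay or bounded error. The horizon may be infinite, with summable payoff weights, and the action sets may be linked by arbitrary nonnegative bounds on cost differences between agents. Accurate estimates of mean output can replace the distributions at arbitrarily small loss. In two-period examples, linear contracts are strictly suboptimal if she sees only realized output, or only the probability of exceeding a target.
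\end{abstract}

\section{Introduction}

A principal who writes an incentive contract seldom knows everything the agent could do. \citet{Carroll} showed that if she knows some of his actions and judges a contract by its worst case over the rest, she can do no better than to pay him a fixed share of output. \citet{Liu} asked whether this remains true when she can learn. His principal hires finitely many agents in turn and observes each one's action before making the next offer. Linear contracts are then optimal after every history if the agents' action sets expand over time (his Theorem~1). If all agents have the same action set, some convex combination of a linear contract and the earlier contracts is always optimal, so linear contracts are optimal on the path (his Theorem~2).

In these theorems, observing an action means observing both its output distribution and its effort cost. Liu acknowledges that the assumption is strong, and the second half is the harder to defend. A distribution can be estimated from a long record of output, but a disutility of effort appears in no such record. His proof depends on this half: its state variable lists the cost of every known action and the payoff of every earlier agent. A principal who cannot see costs has only a set of cost vectors that would explain the past, and the worst among them depends on the contracts she offers later. A nonlinear contract might be a better instrument for narrowing this set. Are linear contracts still optimal?

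Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, is that they are. It contains both of Liu's theorems, including their claims off the path and the existence of optimal contracts, and extends them in three ways.
\begin{enumerate}
\item \emph{Costs.} The principal observes output distributions but may observe nothing about costs. She may also receive reports on any linear statistics of current and past costs, with errors confined to a known polytope.
\item \emph{Technologies.} For each ordered pair of agents, she may know a bound on how much more an action of the first would cost the second. Liu's three notions of technology are cases in which every bound is zero or infinite.
\item \emph{Horizon.} It may be infinite, and the periods may carry any summable nonnegative weights.
\end{enumerate}

The central step of the proof is a simulation. Suppose that nature, the principal's adversary, knows how to hold down her payoff when she uses only linear contracts. Faced with an arbitrary contract, nature pretends that a suitable linear one was offered, and translates its reply to that contract into a reply to the real one. The suitable contract depends on the reply and the reply on the contract, so we find them together as a fixed point. The translation shifts the agent's cost by an amount that does not depend on what the cost is. Nature can therefore leave costs undecided for as long as the principal cannot see them.

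Section~\ref{sec:coarse} asks how much she must know about output. Theorem~\ref{thm:estimates} shows that accurate estimates of its mean suffice to approach the optimal guarantee with linear contracts, however agents break ties. It also covers information that arrives only at periodic reviews. Theorem~\ref{thm:fail} shows that other signals of output need not suffice. With two periods and one known productive action, option contracts can strictly outperform every linear policy if she sees only realized output. A debt contract can do so if she sees only the probability that output exceeds a target.

\paragraph{Related Literature}
The closest work is \citet{Liu}, whose model and recursive criterion we adopt. We also take three ideas from his proof: that the continuation value should be convex, that contracts should be sorted by whether some unknown action could be strictly preferred under them, and that upper semicontinuity follows by raising costs slightly. The simulation replaces his extended state space and his duality argument.

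\citet{BR} and \citet{AG} study a principal who has seen the output distributions, but not the costs, induced by finitely many given contracts, and who then makes one offer. They find that mixtures of those contracts with an equity share are optimal. The last period of our model with hidden costs and a common technology is a variant of their problem. To our knowledge, the earlier periods, in which she chooses the contracts that generate such data, have not been analyzed.

\citet{Kam} shows that randomization raises the static guarantee, and \citet{PT} and \citet{KPTTV} find the optimal lottery, which is over linear contracts. The latter paper also shows that any lottery is improved by making its contracts linear. A finite lottery corresponds to the case of Theorem~\ref{thm:estimates} with a common technology and no intermediate review. The first part of Theorem~\ref{thm:fail} exploits the gain from randomization that \citet{Kam} identified. \citet{WC} give general static conditions for linearity. In a static model with known mean outcomes, \citet{Zuo} looks for an action that is induced by a hyperplane supporting the contract's concave envelope at that same action. Our fixed point is similar in spirit.

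\medskip
Section~\ref{sec:model} presents the model, Section~\ref{sec:main} the main theorem, and Section~\ref{sec:coarse} the results on coarser observation of output. Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

\section{Model}\label{sec:model}

\subsection{Notation}
Output lies in a compact set $Y\subset\R_+$ with $0\in Y$ and $\bar y=\max Y$. The set $\Delta(Y)$ of distributions carries the weak topology, and $\delta_x$ is the point mass at $x$. We write $\E_F[w]$ for the mean of $w(y)$ under $F$, and $x_+=\max\{x,0\}$.

\subsection{Setup}
There are $T\le\infty$ periods, with a new agent in each. An \emph{action} is a pair $(F,c)\in\Delta(Y)\times\R_+$ of an output distribution and a cost. A \emph{technology} is a nonempty compact set of actions. A \emph{contract} is a continuous function $w:Y\to\R_+$ with $w(0)=0$. It is \emph{linear} if $w(y)=sy$, and $0$ and $y$ denote the linear contracts with shares zero and one. Offered $w$, an agent with technology $A$ picks an action from
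\[
BR(w\mid A)=\operatorname*{arg\,max}_{(F,c)\in A}\{\E_F[w]-c\}.
\]
If agent $t$ is offered $w_t$ and picks $(F_t,c_t)$, the principal's payoff is $\sum_t\lambda_t\E_{F_t}[y-w_t]$. The weights $\lambda_t$ are nonnegative and summable. Discounting is the case $\lambda_t=\beta^{t-1}$.

The principal knows a technology $A_0$ that contains the null action $(\delta_0,0)$. She also knows numbers $d_{ij}\in[0,\infty]$, one for each ordered pair of periods, with $d_{ii}=0$.

\begin{Def}[Admissibility]
A profile $(A_t)$ of technologies is \emph{admissible} if every $A_t$ contains $A_0$ and, whenever $d_{ij}<\infty$ and $(F,c)\in A_i$, there is $(F,c')\in A_j$ with $c'\le c+d_{ij}$.
\end{Def}

That is, agent $j$ can imitate agent $i$ at an extra cost of at most $d_{ij}$. Imitations can be chained, so we assume without loss that $d_{ij}\le d_{il}+d_{lj}$.

Technology is \emph{independent} if $d_{ij}=\infty$ for $i\ne j$, \emph{advancing} if $d_{ij}=0$ for $i<j$ and $d_{ij}=\infty$ for $i>j$, and \emph{constant} if $d_{ij}=0$ throughout. These are the three notions of \citet{Liu}.\footnote{He requires the sets themselves to be nested or equal. For finite $T$, replacing each $A_j$ by the union of the $A_i$ with $d_{ij}=0$ achieves this and changes no set of best responses.} Other choices describe costs that drift at a bounded rate ($d_{ij}$ proportional to $|i-j|$), or agents drawn from several pools ($d_{ij}=0$ within a pool and $d_{ij}>0$ across pools).

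\subsection{Histories and Updating}
At the end of period $t$ the principal observes $F_t$ and a \emph{cost report}
\[
z_t=L_t(c_1,\dots,c_t)+e_t,\qquad e_t\in Z_t .
\]
Here $L_t$ is a known linear map into a Euclidean space and $Z_t$ is a known nonempty polytope. She has no prior on the error $e_t$. Costs are \emph{hidden} if $L_t=0$ for all $t$. Liu's model has $L_t(c_1,\dots,c_t)=c_t$ and $Z_t=\{0\}$. Between these lie audits of some agents only, late audits, inexact audits, and accounts that show only a total over several periods.

A history is $h^t=(w_j,F_j,z_j)_{j<t}$, and a policy assigns a contract to each history. As in \citet{Liu}, policies are deterministic and do not depend on realized output.

A \emph{scenario} for $h^t$ consists of an admissible profile $A=(A_j)$ and a vector $c=(c_j)_{j<t}$ such that
\[
(F_j,c_j)\in BR(w_j\mid A_j)\quad\text{and}\quad z_j-L_j(c_1,\dots,c_j)\in Z_j\qquad\text{for all }j<t.
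\]
Let $\Omega(h^t)$ be the set of scenarios. The history is \emph{feasible} if this set is nonempty.

\subsection{Recursive Payoff Guarantees}
At a feasible history, the guarantee from a contract $w$ and the optimal guarantee are
\begin{align}
U_t(w\mid h^t)&=\inf_{(A,c)\in\Omega(h^t)}\ \sup_{(F,k)\in BR(w\mid A_t)}\ \inf_{e\in Z_t}\ Q_t\bigl(h^t,w,F,L_t(c,k)+e\bigr),\label{eq:U}\\
V_t^*(h^t)&=\sup_w U_t(w\mid h^t),\label{eq:V}
\end{align}
where $Q_t(h^t,w,F,z)=\lambda_t\E_F[y-w]+V^*_{t+1}(h^t,w,F,z)$. The middle supremum in \eqref{eq:U} is Liu's convention that an indifferent agent acts in the principal's favor, counting her continuation value. We take the unique solution with
\begin{equation}\label{eq:bound}
0\le V_t^*\le\bar y\sum_{j\ge t}\lambda_j ;
\end{equation}
see Appendix~\ref{app}. For finite $T$ this means $V^*_{T+1}=0$. In Liu's settings, $V_t^*$ is $\beta^{t-1}$ times his value.

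\section{Observed Output Distributions}\label{sec:main}

\subsection{Rule of Updating}
If past costs were $c=(c_i)_{i<t}$, the principal would know that agent $j$ can do at least as well as with the technology
\[
K_j(h^t,c)=A_0\cup\{(F_i,c_i+d_{ij}):i<t,\ d_{ij}<\infty\}.
\]
We call $(K_j(h^t,c))_j$ the \emph{minimal profile}. It gives a revealed preference test of the kind used by \citet{BR}. Let $C(h^t)$ be the set of vectors $c$ such that, for all $i,j<t$,
\begin{equation}\label{eq:C}
\begin{gathered}
0\le c_j\le \E_{F_j}[w_j]-\max_{(F,k)\in A_0}\{\E_F[w_j]-k\},\\
c_j-c_i\le \E_{F_j}[w_j]-\E_{F_i}[w_j]+d_{ij},\qquad z_j-L_j(c_1,\dots,c_j)\in Z_j .
\end{gathered}
\end{equation}

\begin{Lem}\label{lem:feas}
A vector $c$ is part of a scenario for $h^t$ if and only if $c\in C(h^t)$. In that case it forms a scenario with the minimal profile.
\end{Lem}

The principal's uncertainty about past costs is thus a polytope. When costs are observed, it is a single point.

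\subsection{Optimal Contracts}
An earlier contract $w_j$ limits what future agents can do only if agent $j$ could have imitated one of them. Accordingly, let
\[
W(h^t)=\co\bigl(\{0,y\}\cup\{w_j: j<t,\ d_{ij}<\infty\text{ for some }i\ge t\}\bigr).
\]

\begin{Thm}\label{thm:main}
In the model of Section~\ref{sec:model}, with any horizon $T\le\infty$, summable weights $(\lambda_t)$, bounds $(d_{ij})$ and cost reports $(L_t,Z_t)$, every feasible history $h^t$ with $t\le T$ satisfies
\[
V_t^*(h^t)=\max_{w\in W(h^t)}U_t(w\mid h^t).
\]
Hence some optimal policy offers a linear contract in the first period and after every feasible history of linear contracts. If $d_{ij}=\infty$ whenever $i>j$, some optimal policy offers a linear contract after every feasible history.
\end{Thm}

With finite $T$, discounting and observed costs, the advancing and constant cases are Theorems~1 and~2 of \citet{Liu}. The proof has three steps. The first two concern a game in which nature also breaks the agents' ties. The third shows that this extra power does not change the value.

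\subsubsection{Proof Step 1: A Pessimistic Game}
For use in Section~\ref{sec:coarse}, we let the principal make several offers at once. Partition the periods into finite \emph{blocks} of consecutive periods, and call the first period of a block a \emph{review date}. For Theorem~\ref{thm:main}, every block is a single period.

Let $W$ be a set of contracts that contains $0$. At a review date $t$ with block $B=\{t,\dots,t'-1\}$, define
\begin{equation}\label{eq:pess}
\begin{aligned}
\uU_t^W(\mathbf w\mid h^t)&=\inf\Bigl\{\sum_{j\in B}\lambda_j\E_{F_j}[y-w_j]+\uV^W_{t'}(h^{t'})\Bigr\},\\
\uV_t^W(h^t)&=\sup_{\mathbf w\in W^B}\uU_t^W(\mathbf w\mid h^t).
\end{aligned}
\end{equation}
The infimum is over the feasible histories $h^{t'}$ that extend $h^t$ with the contracts $\mathbf w=(w_j)_{j\in B}$. We again take the solution that satisfies \eqref{eq:bound}, and we drop the superscript when $W$ is the set of all contracts.

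\begin{Lem}\label{lem:convex}
The infimum in \eqref{eq:pess} is attained. The function $\uV_t^W$ is lower semicontinuous on feasible histories. For fixed past contracts, it is convex in the observations $(F_j,z_j)_{j<t}$.
\end{Lem}

Convexity holds because, once contracts are fixed, the conditions \eqref{eq:C} are affine in distributions, costs and reports together.

\subsubsection{Proof Step 2: Simulating Arbitrary Contracts}

\begin{Lem}\label{lem:sim}
Let $h^t$ be a feasible history at a review date, and let $W=W(h^t)$. Then $\uV_t(h^t)=\uV_t^W(h^t)$.
\end{Lem}

Suppose the principal offers $w$. Nature looks for a stand-in $w'\in W$, a good reply $F'$ to it in the restricted game, and a real distribution $F$, such that
\begin{align}
F&\ \text{ maximizes }\ \E_G[w-w']\ \text{ over }G\in\Delta(Y),\label{eq:S1}\\
w'&\ \text{ maximizes }\ \E_F[v]-\E_{F'}[v]\ \text{ over }v\in W.\label{eq:S2}
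\end{align}
It charges the agent more for $F$ than for $F'$, by the maximum in \eqref{eq:S2}. The real action is then as attractive as the simulated one under $w'$, and no more attractive under any contract in $W$. By \eqref{eq:S1}, passing from $w'$ to $w$ favors it over every other action. Taking $G=\delta_0$ in \eqref{eq:S1} and $v=y$ in \eqref{eq:S2} gives
\begin{equation}\label{eq:profit}
\E_F[y-w]\le\E_F[y-w']\le\E_{F'}[y-w'],
\end{equation}
so the principal earns no more than in the simulation. Lemma~\ref{lem:convex} makes the set of good replies convex and closed, and a fixed point theorem then supplies $(w',F',F)$.

\subsubsection{Proof Step 3: Ties and Existence}
From here to the end of the section, blocks are single periods. The next two lemmas form the step of a backward induction.

\begin{Lem}\label{lem:ties}
Suppose that $V^*_{t+1}=\uV_{t+1}$ and that this function is continuous. Then $\uU_t(w\mid h^t)\le U_t(w\mid h^t)\le\uV_t(h^t)$ for every contract $w$ and feasible history $h^t$.
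\end{Lem}

If some unknown action could be strictly preferred under $w$, nature removes ties by a small perturbation. If not, nature picks past costs in the relative interior of $C(h^t)$. Any known action that is a best response there is one for all possible past costs, so the agent's choice among such actions reveals nothing. The principal can then secure the favorable choice herself by adding a small equity share.

\begin{Lem}\label{lem:usc}
If $V^*_{t+1}$ is continuous, then $U_t(w\mid h^t)$ is jointly upper semicontinuous in the contract and the feasible history.
\end{Lem}

Since $W(h^t)$ is compact, these lemmas yield Theorem~\ref{thm:main}. They also show that $V_t^*=\uV_t$ at every feasible history. Favorable tie-breaking thus affects only whether the optimal guarantee is attained.

\section{Coarser Observation of Output}\label{sec:coarse}

\subsection{Estimated Means and Periodic Reviews}
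Fix a partition into finite blocks, and suppose that the observations from a block reach the principal only when it ends. A \emph{play} of a policy is a sequence $(w_t,F_t,z_t)_t$ that follows the policy and whose initial segments are all feasible. The policy's \emph{pathwise guarantee} is the infimum of her payoff over its plays. For finite $T$, this is her ex ante worst case over admissible profiles, best responses and report errors. Let $G^*$ be the supremum of the pathwise guarantee over all policies, which may use any contracts and the full output distributions.

\begin{Thm}\label{thm:estimates}
For every $\eps>0$ there are $\eta>0$ and a policy with the following properties.
\begin{enumerate}
\item It offers only linear contracts, and it uses only the shares, the cost reports and estimates of the mean outputs from completed blocks.
\item It earns at least $G^*-\eps$ on every play in which each estimate is within $\eta$ of the truth.
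\end{enumerate}
If every block is a single period, then $G^*=V_1^*$.
\end{Thm}

With hidden costs, the optimal guarantee can therefore be approached using one approximate number per period.

\subsection{Other Signals of Output}
We now replace mean output by a different signal. Let $T=2$, $(\lambda_1,\lambda_2)=(1,\beta)$, $Y=[0,1]$ and $A_0=\{(\delta_0,0),(\delta_1,c_0)\}$. Technology is constant and costs are hidden. A policy is a first contract together with a second contract for each value of the signal. Its guarantee is the infimum of the principal's expected payoff over technologies.

\begin{Thm}\label{thm:fail}
In each of the following cases there is a number $v$ such that, however ties are broken, no policy of linear contracts guarantees more than $v$, while some other policy does.
\begin{enumerate}
\item The signal is the realized output $y_1$, with any $\beta\in(0,1]$ and any $c_0\in(0,1)$.
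\item The signal is the probability $F_1\bigl((\frac12,1]\bigr)$, with $\beta=2$ and $c_0=\frac12$.
\end{enumerate}
\end{Thm}

The two failures have different causes. In the first case, nature can answer a linear contract with riskless output. An option contract makes it costly for nature to remove risk, and the risk serves the principal as a lottery over second contracts. In the second case the signal is not random. It says little about her profit under a linear contract, but under a debt contract it is, apart from the boundary, the probability that she is repaid in full.

In the first case, $v$ is also the value $V_1^*$ when $F_1$ is observed and costs are hidden. For $c_0=0.16$ and $\beta=0.8$ it is about $0.748$, whereas Lemma~B.2 of \citet{Liu} gives about $0.774$ with observed costs. Hiding costs therefore changes the principal's problem, although it leaves linear contracts optimal.

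\section{Conclusion}\label{sec:concl}
Linear contracts remain robustly optimal under exploration when effort costs are unobserved, provided that the principal observes output distributions, and estimates of their means are nearly as good. This holds at any horizon and for any pattern of bounds on cost differences between agents. It can fail under other signals of output.

Two questions remain open. Our simulation needs every earlier mean output to be known whenever the principal revises her plan, so it does not cover overlapping delays in observing output. It also uses the linearity of cost reports, so it does not cover a report that says only whether a cost exceeds a threshold.

\appendix
\numberwithin{equation}{section}
\numberwithin{Lem}{section}

\section{Proofs of Results in the Main Text}\label{app}

Contracts carry the uniform norm, and histories at a given date carry the product topology. The map $(w,F)\mapsto\E_F[w]$ is continuous. We use two classical results.
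\begin{itemize}
\item \citep{Glick} A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.
\item \citep{Hoff} For each matrix $M$ there is a constant $H$ such that, whenever $\{c':Mc'\le b\}$ is nonempty, every $c$ lies within $H\|(Mc-b)_+\|$ of it.
\end{itemize}

\paragraph{Truncation.} Call a problem \emph{truncated} if all weights vanish after the end of some block. Later values are then zero, and backward induction defines the earlier ones. Every finite-horizon problem is truncated. The values satisfy \eqref{eq:bound}, because the zero contract earns at least $0$ and no contract earns more than $\bar y$.

The recursions \eqref{eq:U}--\eqref{eq:V} and \eqref{eq:pess} are monotone in the continuation value and commute with adding constants to it. Hence two truncations of an infinite problem that agree through a block ending in period $n$ have values within $\bar y\sum_{j>n}\lambda_j$ of each other at all feasible histories. The truncated values therefore converge uniformly to a solution of the recursion. The same estimate shows that no other solution satisfies \eqref{eq:bound}. Semicontinuity, convexity and weak inequalities between values pass to this limit. So all backward inductions below are carried out in a truncated problem.

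\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:feas}]
Apart from the condition on reports, \eqref{eq:C} says that $c\ge0$ and that $(F_j,c_j)\in BR(w_j\mid K_j(h^t,c))$ for all $j<t$. In any scenario, $A_j$ contains a weakly cheaper version of each action in $K_j(h^t,c)$, so \eqref{eq:C} holds. Conversely, the minimal profile is admissible because $d\ge0$ and $d$ satisfies the triangle inequality. If \eqref{eq:C} holds, it forms a scenario with $c$.
\end{proof}

A feasible history has a feasible extension under any further contracts, since any scenario generates one. We note three more facts.
\begin{enumerate}
\item[(F1)] Costs and reports are bounded along any sequence of feasible histories with bounded contracts. Since \eqref{eq:C} is preserved under limits, the feasible histories at each date form a closed set.
\item[(F2)] For fixed contracts, the set of $(F_j,z_j,c_j)_{j<t}$ satisfying \eqref{eq:C} is convex. So is its projection on the observations.
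\item[(F3)] If feasible histories $h_n$ converge to $h$ and $c\in C(h)$, there are $c^n\in C(h_n)$ with $c^n\to c$. Indeed, after dropping the constraints with $d_{ij}=\infty$, \eqref{eq:C} has the form $Mc\le b(h)$ with $M$ fixed and $b$ continuous, and Hoffman's bound applies.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Suppose that $\uV^W_{t'}$ is lower semicontinuous and convex in observations, and fix $\mathbf w$. By (F1), the feasible extensions of a history with contracts $\mathbf w$ form a nonempty compact set, so the infimum is attained.

Let $h_n\to h$, and choose a minimizing extension of each $h_n$. By (F1), any subsequence of these extensions has a further subsequence that converges to a feasible extension of $h$. Hence $\uU_t^W(\mathbf w\mid h)\le\liminf_n\uU_t^W(\mathbf w\mid h_n)$.

Next take two feasible histories with the same contracts, and a minimizing extension of each. By (F2), a mixture of the extensions is a feasible extension of the same mixture of the histories. The objective in \eqref{eq:pess} is convex in observations, so $\uU^W_t(\mathbf w\mid\cdot)$ is too. Both properties are preserved by the supremum over $\mathbf w\in W^B$.
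\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Write $t_0$ for the given date and fix $W=W(h^{t_0})$. Clearly $\uV^W_{t_0}\le\uV_{t_0}$. For the converse, consider two histories $h=(w_j,F_j,z_j)_{j<t}$ and $h'=(w'_j,F'_j,z'_j)_{j<t}$ that both begin with $h^{t_0}$. Put
\[
\kappa_j=\E_{F_j}[w_j']-\E_{F_j'}[w_j'],
\]
so that $\kappa_j=0$ for $j<t_0$. Say that $h'$ \emph{simulates} $h$ if, for every $j$ with $t_0\le j<t$,
\begin{itemize}
\item $w_j'\in W$, and $(w_j,F_j,w_j',F_j')$ satisfies \eqref{eq:S1} and \eqref{eq:S2};
\item $z_j=z_j'+L_j(\kappa_1,\dots,\kappa_j)$.
\end{itemize}

\emph{Claim 1: if $h'$ is feasible and simulates $h$, then $h$ is feasible.}
Take $c'\in C(h')$ and let $c=c'+\kappa$. Since $0\in W$, \eqref{eq:S2} gives $\kappa\ge0$, so $c\ge0$. The report conditions hold because each $L_j$ is linear. Fix $j<t$. For every $i<t$ with $d_{ij}<\infty$,
\begin{equation}\label{eq:dom}
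\E_{F_i}[w_j']-c_i\le\E_{F_i'}[w_j']-c_i',
\end{equation}
with equality for $i=j$. For $i<t_0$ the two sides coincide. For $i\ge t_0$ we have $w_j'\in W$, either because $j\ge t_0$ or by the definition of $W(h^{t_0})$, and \eqref{eq:dom} is \eqref{eq:S2} in period $i$.

Now $(F_j',c_j')$ is a best response to $w_j'$ in $K_j(h',c')$. By \eqref{eq:dom}, $(F_j,c_j)$ is a best response to $w_j'$ in $K_j(h,c)$. Moreover, $F_j$ maximizes $\E_G[w_j-w_j']$ over $G$, by \eqref{eq:S1} if $j\ge t_0$ and trivially otherwise. So $(F_j,c_j)$ is also a best response to $w_j$ in $K_j(h,c)$. Thus $c\in C(h)$.

\emph{Claim 2: at a review date $t\ge t_0$, if $h'$ is feasible and simulates $h$, then $\uV_t(h)\le\uV_t^W(h')$.}
After the truncation date both sides are zero. Suppose the claim holds at the date $t'$ that follows the block $B$ of $t$. Fix arbitrary contracts $\mathbf w=(w_j)_{j\in B}$.

For $\mathbf w'\in W^B$, let $\Gamma(\mathbf w')$ be the set of $\mathbf F'\in\Delta(Y)^B$ for which there are reports $\mathbf z'$ such that $g'=(h',\mathbf w',\mathbf F',\mathbf z')$ is feasible and
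\begin{equation}\label{eq:good}
\sum_{j\in B}\lambda_j\E_{F_j'}[y-w_j']+\uV^W_{t'}(g')\le\uV_t^W(h').
\end{equation}
This set is nonempty because the infimum in \eqref{eq:pess} is attained. It is convex by (F2) and the convexity of $\uV^W_{t'}$. The graph of $\Gamma$ is closed by (F1) and the lower semicontinuity of $\uV^W_{t'}$.

On the compact convex set $W^B\times\Delta(Y)^B\times\Delta(Y)^B$, map $(\mathbf w',\mathbf F',\mathbf F)$ to
\[
\prod_{j\in B}\operatorname*{arg\,max}_{v\in W}\bigl\{\E_{F_j}[v]-\E_{F_j'}[v]\bigr\}\ \times\ \Gamma(\mathbf w')\ \times\ \prod_{j\in B}\operatorname*{arg\,max}_{G\in\Delta(Y)}\E_G[w_j-w_j'].
\]
This correspondence has a closed graph and nonempty convex values, so it has a fixed point. Take $\mathbf z'$ and $g'$ as in the definition of $\Gamma$ at that point. Set $z_j=z_j'+L_j(\kappa_1,\dots,\kappa_j)$ for $j\in B$, and let $g=(h,\mathbf w,\mathbf F,\mathbf z)$. Then $g'$ simulates $g$, so $g$ is feasible by Claim~1. By \eqref{eq:profit}, the induction hypothesis and \eqref{eq:good},
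\[
\uU_t(\mathbf w\mid h)\le\sum_{j\in B}\lambda_j\E_{F_j}[y-w_j]+\uV_{t'}(g)\le\uV_t^W(h').
\]
Taking the supremum over $\mathbf w$ proves Claim~2. Since $h^{t_0}$ simulates itself, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Write $h=h^t$. By hypothesis, $Q_t$ is continuous on feasible histories and equals the objective in \eqref{eq:pess}. Every history that appears in \eqref{eq:U} is feasible, which gives the first inequality.

For the second, let $D$ be the set of triples $(c,F,k)$ such that $c\in C(h)$, $(F,k)$ is an action, and
\[
\E_F[w_j]-k-d_{tj}\le\E_{F_j}[w_j]-c_j\qquad\text{for all }j<t.
\]
The set $D$ is convex. By the triangle inequality and $d\ge0$, it contains $(c,F,k)$ whenever $c\in C(h)$ and $(F,k)\in K_t(h,c)$.

List the actions of $K_t(h,c)$ as $(F_\iota,k_\iota(c))$. The index $\iota$ ranges over the disjoint union of $A_0$ and $\{i<t:d_{it}<\infty\}$, which is compact, and each $k_\iota$ is affine in $c$. Let
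\[
\ell(c)=\max_\iota\{\E_{F_\iota}[w]-k_\iota(c)\},
\]
a convex function. By \eqref{eq:C}, $(c,k)\in C(h,w,F,z)$ exactly when $(c,F,k)\in D$, $\E_F[w]-k\ge\ell(c)$ and $z-L_t(c,k)\in Z_t$.

\emph{Case 1: some point of $D$ has $\E_F[w]-k>\ell(c)$.}
Let $(F^\circ,z^\circ)$ attain $\uU_t(w\mid h)$, with costs $(c^\circ,k^\circ)$ and error $e^\circ$. Mix $(c^\circ,F^\circ,k^\circ)$ with the given point, placing positive weight on the latter. The mixture $(c,F,k)$ lies in $D$ and satisfies $\E_F[w]-k>\ell(c)$, because $\ell$ is convex.

The minimal profile of the history extended by this action forms a scenario for $h$ with $c$. Its technology in period $t$ is $K_t(h,c)\cup\{(F,k)\}$, in which $(F,k)$ is the only best response to $w$. Hence $U_t(w\mid h)\le Q_t(h,w,F,L_t(c,k)+e^\circ)$. Letting the weight vanish gives $U_t(w\mid h)\le\uU_t(w\mid h)\le\uV_t(h)$.

\emph{Case 2: $\E_F[w]-k\le\ell(c)$ throughout $D$.}
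Then $\ell(c)=\max\{\E_F[w]-k:(c,F,k)\in D\}$, which is concave in $c$. So $\ell$ is affine on $C(h)$. Call $\iota$ \emph{persistent} if it attains $\ell(c)$ at every $c\in C(h)$. The persistent indices form a compact set. A nonnegative affine function on $C(h)$ that vanishes at a relative interior point vanishes everywhere. Therefore every index that attains $\ell$ at a relative interior point is persistent.

For $\eps\in(0,1)$, let $w^\eps=w+\eps(y-w)$. Let $(F^\eps,z^\eps)$ attain $\uU_t(w^\eps\mid h)$, with costs $(c^\eps,k^\eps)$ and error $e^\eps$. Along some sequence $\eps\to0$, these converge to $(F^\circ,z^\circ,c^\circ,k^\circ,e^\circ)$. Then $(c^\circ,k^\circ)\in C(h,w,F^\circ,z^\circ)$ and
\begin{equation}\label{eq:t1}
Q_t(h,w,F^\circ,z^\circ)\le\uV_t(h).
\end{equation}
We show that every persistent $\iota$ satisfies
\begin{equation}\label{eq:t2}
Q_t\bigl(h,w,F_\iota,L_t(c^\circ,k_\iota(c^\circ))+e^\circ\bigr)\le Q_t(h,w,F^\circ,z^\circ).
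\end{equation}

First compare current payoffs. The action $(F^\eps,k^\eps)$ is weakly better for the agent than $(F_\iota,k_\iota(c^\eps))$ under $w^\eps$. It is weakly worse under $w$, because $(c^\eps,F^\eps,k^\eps)\in D$ and $\iota$ is persistent. Subtracting gives $\E_{F^\eps}[y-w]\ge\E_{F_\iota}[y-w]$, and this passes to $F^\circ$.

Next compare continuation values. Let $\kappa=\E_{F_\iota}[w]-\E_{F^\circ}[w]$. For a feasible history $g$ that begins with $(h,w,F^\circ,z^\circ)$, form $\tilde g$ by replacing $F^\circ$ with $F_\iota$ in period $t$ and shifting each report as if $c_t$ had changed by $\kappa$. Take a vector in $C(g)$, with first $t$ entries $(c,c_t)$. In the present case $\E_{F^\circ}[w]-c_t=\ell(c)$, so $c_t+\kappa=k_\iota(c)$. The action $(F_\iota,k_\iota(c))$ belongs to the period-$t$ technology of the minimal profile for $g$, and it is a best response to $w$ there. The same profile thus explains $\tilde g$, which is therefore feasible.

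So whatever contract is offered, each reply available to nature after $g$ has a counterpart after $\tilde g$ with the same output distribution. Backward induction gives $\uV(\tilde g)\le\uV(g)$ at every date from $t+1$ on. Since $k^\circ+\kappa=k_\iota(c^\circ)$, this inequality at date $t+1$ completes the proof of \eqref{eq:t2}.

Finally, take $c^n\to c^\circ$ in the relative interior of $C(h)$. In the scenario formed by $c^n$ and its minimal profile, every best response to $w$ has a persistent index. Hence
\[
U_t(w\mid h)\le\max_{\iota\text{ persistent}}Q_t\bigl(h,w,F_\iota,L_t(c^n,k_\iota(c^n))+e^\circ\bigr).
\]
Pass to a subsequence along which the maximizing indices converge. Continuity of $Q_t$, \eqref{eq:t2} and \eqref{eq:t1} give $U_t(w\mid h)\le\uV_t(h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:usc}]
We adapt the proof of Lemma~6 of \citet{Liu}, using (F3) to track the unobserved costs. Let $(w^n,h_n)\to(w,h)$ with $h_n=(w_j^n,F_j^n,z_j^n)_{j<t}$ feasible. Fix $(A,c)\in\Omega(h)$, and choose $c^n\in C(h_n)$ with $c^n\to c$. Write $u_j=\E_{F_j}[w_j]-c_j$ and $u_j^n=\E_{F_j^n}[w_j^n]-c_j^n$, and let
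\[
\eps_n=\sum_{j<t}\bigl(\|w_j^n-w_j\|+|u_j^n-u_j|\bigr)\to0 .
\]
For every period $j$, put
\[
A_j^n=K_j(h_n,c^n)\cup\{(F,k+\eps_n):(F,k)\in A_j\}.
\]
This profile is admissible, since each of its two parts respects the bounds $d_{ij}$. For $j<t$, an action in the second part gives the agent at most $u_j+\|w_j^n-w_j\|-\eps_n\le u_j^n$ under $w_j^n$. Hence $(A^n,c^n)\in\Omega(h_n)$.

Let $(F^n,k^n)\in BR(w^n\mid A_t^n)$ attain the supremum in \eqref{eq:U} for this scenario. It exists because an infimum of continuous functions is upper semicontinuous. Pass to a subsequence along which $U_t(w^n\mid h_n)$ tends to its limit superior and $(F^n,k^n)$ tends to some $(F,k)$. This limit lies in $A_t\cup K_t(h,c)$, and under $w$ it is at least as good as every action of $A_t$. As $A_t$ contains a weakly cheaper version of each action in $K_t(h,c)$, it follows that $(F,k)\in BR(w\mid A_t)$. For every $e\in Z_t$,
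\[
\limsup_nU_t(w^n\mid h_n)\le\lim_nQ_t\bigl(h_n,w^n,F^n,L_t(c^n,k^n)+e\bigr)=Q_t\bigl(h,w,F,L_t(c,k)+e\bigr).
\]
Since $e$ and the scenario $(A,c)$ were arbitrary, the left side is at most $U_t(w\mid h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $V_{t+1}^*=\uV_{t+1}$ and that this function is continuous. Let $h$ be feasible at date $t$, and let $W=W(h)$. Lemma~\ref{lem:sim}, the inequality $\uV^W_{t+1}\le\uV_{t+1}$ and Lemma~\ref{lem:ties} give
\[
\uV_t(h)=\uV^W_t(h)\le\sup_{w\in W}\uU_t(w\mid h)\le\sup_{w\in W}U_t(w\mid h)\le V_t^*(h)\le\uV_t(h).
\]
All these numbers are therefore equal. The set $W(h)$ is the image of a fixed simplex under a map that is jointly continuous in the weights and in $h$. By Lemma~\ref{lem:usc}, the supremum of $U_t(\cdot\mid h)$ over $W(h)$ is attained and is upper semicontinuous in $h$. By Lemma~\ref{lem:convex}, $V_t^*=\uV_t$ is also lower semicontinuous, and so it is continuous.

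In a truncated problem the supposition holds after the truncation date, and hence at every date by backward induction. By uniform convergence it holds at every date of an infinite problem too. The preceding paragraph then proves the displayed formula of the theorem in all cases. The remaining claims follow because $W(h)$ contains only linear contracts when the contracts that generate it are linear.
\end{proof}

\subsection{Proofs for Section~\ref{sec:coarse}}

\begin{proof}[Proof of Theorem~\ref{thm:estimates}]
Against any policy, let nature choose a minimizer in \eqref{eq:pess} in every block. At each review date $t$, the payoff so far plus $\uV_t$ is then at most $\uV_1$. Since $\uV_t\ge0$, we obtain $G^*\le\uV_1$. By Lemma~\ref{lem:sim}, $\uV_1=\uV_1^W$ for $W=\co\{0,y\}$. It remains to construct a policy of the stated kind that earns at least $\uV_1^W-\eps$. With exact estimates this also shows that $G^*=\uV_1$, which equals $V_1^*$ when blocks are single periods.

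The zero contract earns a nonnegative payoff, so she may offer it from some late review date onward at arbitrarily small loss. We may thus assume that the problem is truncated.

By \eqref{eq:C}, whether a history of linear contracts is feasible depends only on its \emph{record} $(s_j,x_j,z_j)_{j<t}$ of shares, mean outputs and reports. For $\eta\in[0,1]$, call a record \emph{$\eta$-feasible} if it can be made feasible by changing each $x_j$ by at most $\eta$. Such a record has an $\eta$-feasible extension for any further shares. Define $V_t^\eta$ on these records by \eqref{eq:pess}, with shares in $[0,1]$, period payoffs $\lambda_j(1-s_j)x_j$, and $\eta$-feasible extensions. Then $V_1^0=\uV_1^W$.

By (F1), the pairs consisting of $\eta$ and an $\eta$-feasible record form a compact set. The limit argument in the proof of Lemma~\ref{lem:convex} therefore shows that $V_t^\eta$ is lower semicontinuous jointly in $\eta$ and the record. Choose $\eta>0$ with $V_1^\eta\ge V_1^0-\eps/3$ and $\eta\sum_t\lambda_t\le\eps/3$.

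Let the principal enter her estimates in the record and, at each review date, choose shares that nearly attain $V_t^\eta$, with shortfalls totaling at most $\eps/3$. At other records she offers zero. If the estimates are within $\eta$, her record is always $\eta$-feasible. Her payoff computed from the estimates is then at least $V_1^\eta-\eps/3$, and her true payoff is lower by at most $\eps/3$.
\end{proof}

For Theorem~\ref{thm:fail}, define for $\theta>0$
\[
P=\frac1{(1+\theta)(1+\beta\theta)},\quad\pi_1=\frac P{1+\theta},\quad\pi_2=\frac P{1+\beta\theta},\quad a(\theta)=1-3P+\pi_1+\pi_2 .
\]
Let $f_t(0)=0$, let $f_t(s)=\min\{1,\pi_t/(1-s)\}$ for $0<s<1$, and let $f_t(s)=1$ for $s\ge1$. The next lemma describes nature's reply to two linear contracts.

\begin{Lem}\label{lem:cap}
Suppose $a(\theta)<c_0$. Label the periods $i,j$ so that $\pi_i\le\pi_j$. Given shares $s_1,s_2\ge0$, let
\[
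x_i=f_i(s_i),\qquad x_j=\begin{cases}f_j(s_j)&\text{if }s_j>s_i,\\ \min\{x_i,f_j(s_j)\}&\text{otherwise.}\end{cases}
\]
Let $G_t$ be any distribution with mean $x_t$, with $G_1=G_2$ if $x_1=x_2$. Then there is a technology containing $A_0$ in which, for $t=1,2$, the contract $s_ty$ has a unique best response, with distribution $G_t$. The principal's payoff is at most $\pi_1+\beta\pi_2$.
\end{Lem}

\begin{proof}
The payoff bound holds because $(1-s_t)x_t\le\pi_t$. The functions $f_i\le f_j$ are nondecreasing, so if $x_1\ne x_2$, the larger one has the strictly larger share. Also, $x_t>0$ implies $s_t>0$. Let
\[
m(\xi)=\max\bigl(\{0\}\cup\{s_t:x_t<\xi\}\bigr),\qquad k(x)=\int_0^x\bigl(m(\xi)+\eta\bigr)\,d\xi .
\]
For small $\eta>0$, the integrand is below $s_t$ when $\xi<x_t$ and above $s_t$ when $\xi>x_t$. So $x_t$ uniquely maximizes $s_tx-k(x)$ on $[0,1]$. The technology $A_0\cup\{(G_1,k(x_1)),(G_2,k(x_2))\}$ has the required property if $k(1)<c_0$. It is thus enough to show that $\int_0^1m\le a(\theta)$.

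This integral is the area of the union of the rectangles $R_t=[1-s_t,1]\times(x_t,1]$ in the unit square, whose coordinates we call $(\rho,\xi)$. If $x_j\ne f_j(s_j)$, then $R_j\subseteq R_i$, and we discard $R_j$. Any remaining $R_t$ of positive area has its lower left corner on the curve $\rho\xi=\pi_t$. Its part below the curve $\rho\xi=P$ has area at most $P\ln(P/\pi_t)-P+\pi_t$. The part of the square above that curve has area $1-P+P\ln P$. Since $\pi_1\pi_2=P^3$, the three bounds add up to $a(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $\varphi(y)=(2y-1)_+$. For the first agent's action, write $p=\E_{F_1}[\varphi]$ and $q=F_1\bigl((\frac12,1]\bigr)$. On $[0,1]$ we have $\varphi\le\mathbf 1\{y>\frac12\}$ and $y\ge\frac12\bigl(\varphi(y)+\mathbf 1\{y>\frac12\}\bigr)\ge\varphi(y)$. In particular,
\begin{equation}\label{eq:pq}
q\ge p,\qquad\E_{F_1}[y]\ge p+\tfrac12(q-p).
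\end{equation}

\emph{Part 1, linear policies.} The function $a$ is continuous, with limits $0$ at zero and $1$ at infinity. Let $\theta$ be the smallest solution of $a(\theta)=c_0$, and let $v=\pi_1+\beta\pi_2$. Since $\beta\le1$, Lemma~\ref{lem:cap} applies with $i=1$ at every $\theta'<\theta$. Given a linear policy, $x_1$ is determined by its first share. Let $s_2$ be the share it prescribes after $y_1=x_1$, and take $G_t=\delta_{x_t}$. Letting $\theta'\uparrow\theta$ shows that the policy guarantees at most $v$.

\emph{Part 1, a better policy.} Put
\[
s_1=1-P,\qquad s=\frac{\beta\theta}{1+\beta\theta},\qquad p^*=\frac1{1+\theta}.
\]
Direct computation gives
\begin{equation}\label{eq:ids}
s_1-c_0=\theta v,\qquad s_1-s=\theta P,\qquad\beta\theta(1-s)=s,\qquad\theta(v-Pp^*)=sP .
\end{equation}
For small $\gamma>0$, let $s^+=s+\gamma(1-p^*)$ and $s^-=s-\gamma p^*$. The principal first offers $s_1\varphi$. She then offers $s^+\varphi$ if $y_1>\frac12$, and $s^-\varphi$ otherwise.

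Fix a technology and a best response of the first agent. Let $p^\pm$ be the mean of $\varphi$ under the best response to $s^\pm\varphi$ that is worst for the principal. Revealed preference gives $p^+\ge p^-$. The first agent obtains at least $s_1-c_0$. By imitating him, an agent offered $s'\varphi$ obtains at least $u+(s'-s)p$, where $u=\theta(v-Pp)$. On the other hand, the agent obtains at most $s^-p^-$ under $s^-\varphi$, and hence at most $s^-p^-+\gamma p^+$ under $s^+\varphi$. Comparing these bounds at $s'=s^-$ and at $s'=s^+$ yields
\begin{equation}\label{eq:e}
sp^--u\ge\gamma\bigl[p^*(p^--p)+(p-p^+)_+\bigr].
\end{equation}
By \eqref{eq:pq}, the principal's expected payoff $\Pi$ is at least
\[
Pp+\tfrac12(q-p)+\beta\bigl[q(1-s^+)p^++(1-q)(1-s^-)p^-\bigr].
\]
Using \eqref{eq:ids}, we can rewrite this bound as
\begin{equation}\label{eq:Pi}
\theta(\Pi-v)\ge\tfrac\theta2(q-p)+\beta\theta q(1-s^+)(p^+-p^-)+(sp^--u)-\gamma\beta\theta(q-p^*)p^- .
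\end{equation}

Suppose that no small $\gamma$ gives a guarantee above $v$. Then there are $\gamma\to0$ and technologies with $\Pi\le v+\gamma^2$. Pass to a subsequence along which $p,q,p^+,p^-$ converge, and use the same letters for the limits. On the right of \eqref{eq:Pi}, the first two terms are nonnegative, the third is at least $-\gamma$ by \eqref{eq:e}, and the fourth is $O(\gamma)$. So each of the first three tends to zero. With \eqref{eq:ids}, this gives
\[
q=p,\qquad p(p^+-p^-)=0,\qquad p^-=P-\frac{\theta P}{s}(p-p^*).
\]
Now drop the first two terms in \eqref{eq:Pi}, apply \eqref{eq:e}, divide by $\gamma$ and take limits:
\begin{align*}
0&\ge p^*(p^--p)+(p-p^+)_+-\beta\theta(p-p^*)p^-\\
&=\bigl[(p-p^+)_+-p(p-p^+)\bigr]+(p-p^*)\bigl(p-(1+\beta\theta)p^-\bigr).
\end{align*}
The bracket is nonnegative. Since $(1+\beta\theta)P=p^*$, the last product is a positive multiple of $(p-p^*)^2$. Hence $p=p^*$, and so $p^+=p^-=P<p^*$. But then the bracket equals $(1-p^*)(p^*-P)>0$, a contradiction.

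\emph{Part 2, linear policies.} Take $\theta=\frac23$. Then $P=\frac9{35}$, $\pi_1=\frac{27}{175}$, $\pi_2=\frac{27}{245}$ and $a(\theta)=\frac{604}{1225}<\frac12$. Let $v=\pi_1+2\pi_2=\frac{459}{1225}$, which is less than $\frac38$.

Given a linear policy with first share $s_1$, let $q=(2f_1(s_1)-1)_+$, and let $s_2$ be the share prescribed after the signal $q$. Apply Lemma~\ref{lem:cap} with $i=2$. Then
\[
\tfrac57f_1(s_1)\le f_2(s_1)\le x_1\le f_1(s_1).
\]
If $q=0$, then $x_1\le\frac12$, and $G_1=\delta_{x_1}$ produces the signal $q$. If $q>0$, then $x_1\in\bigl(\frac q2,\frac{1+q}2\bigr]$, and every number in this interval is the mean of some $G_1$ with $G_1\bigl((\frac12,1]\bigr)=q$. In both cases the policy earns at most $v$.

\emph{Part 2, a better policy.} The principal first offers the debt contract $w_1=\frac12\varphi=(y-\frac12)_+$. She earns $\E_{F_1}[\min\{y,\frac12\}]\ge q/2$.

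If $q\ge\frac14$, she next offers $w_1+\eps(y-w_1)$. By revealed preference, $\E_{F_2}[y-w_1]\ge\E_{F_1}[y-w_1]$. Her total is therefore at least $(3-2\eps)/8$.

If $q<\frac14$, she next offers $\frac34\varphi$. Let $p_2=\E_{F_2}[\varphi]$. The second agent does at least as well as with $(\delta_1,\frac12)$, so $\frac34p_2-c_2\ge\frac14$. The first agent could have taken the second's action, so $\frac12p_2-c_2\le\frac12p\le\frac12q$. Her second-period profit is thus at least $\frac14p_2\ge\frac14-\frac q2$, and her total is at least $\frac12-\frac q2>\frac38$.

For small $\eps>0$, both bounds exceed $v$.
\end{proof}

Finally, we verify that the number $v$ in Part~1 equals $V_1^*$ when $F_1$ is observed and costs are hidden. The bound on linear policies used a degenerate $F_1$, so it also holds when $F_1$ is observed. Theorem~\ref{thm:estimates} then gives $V_1^*\le v$. Conversely, offer $s_1y$ and then $sy$, with the shares in \eqref{eq:ids}, and let $x_1,x_2$ be the mean outputs. The imitation argument gives $sx_2\ge\theta(v-Px_1)$, that is, $Px_1+\beta(1-s)x_2\ge v$.

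\end{document}
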